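# Symmetry Breaking in the Nonnegative Matrix Factorization of Random Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V\in\mathbb R^{n,n}$ be symmetric and nonnegative. Catral, Han, Neumann, and Plemmons asked whether a best Frobenius approximation $WH$ to $V$, with $W,H\ge0$ of inner dimension $r$, can be chosen symmetric. We suppose that the entries of $V$ on and above the diagonal are independent, with a fixed bounded law of variance $\sigma^2>0$. We show that, with probability tending to one, **no best approximation is symmetric** for any $r$ with $n^{8/9}\log n\le r\le n-C\log n$. We also determine the cost of symmetry. Whenever $(n-r)/\log n\to\infty$, the least squared error of a symmetric product is asymptotic to $\sigma^2\min\{(n-r/2)^2,\ n^2-r^2\}$, against $\sigma^2n(n-r)$ for an arbitrary product.

The logarithmic order is sharp in general. For each $K$, once a large enough constant is added to all entries, **symmetry returns** for $r\ge n-K\log n$: with probability tending to one, the Eckart–Young approximation has an exact nonnegative factorization of inner dimension $r$.

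## 1 Introduction

For a nonnegative $V\in\mathbb R^{n,n}$ and $1\le r\le n$, the *nonnegative matrix factorization* (NNMF) *problem* is

$$\min\|V-WH\|_F^2\quad\text{over}\quad W\in\mathbb R^{n,r},\ H\in\mathbb R^{r,n},\quad W,H\ge0. \tag{1.1}$$

By a *solution* we mean a global minimizer. Without the sign constraints, a symmetric matrix always has a symmetric best approximation.

**LEMMA 1.1** (Eckart–Young) *Let $V$ be symmetric, and let the columns of $N\in\mathbb R^{n,n-r}$ be orthonormal eigenvectors for $n-r$ eigenvalues of least modulus. Then the symmetric matrix $B_r=V(I-NN^T)$ is nearest to $V$, in the Frobenius norm, among matrices of rank at most $r$.*

Catral, Han, Neumann, and Plemmons [4] asked how much of this survives in (1.1) when $V$ is symmetric.

**Question 1.** *Can a solution be chosen with $H=W^T$?*

**Question 2.** *Can a solution be chosen with $WH$ symmetric?*

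**Question 3.** *When is $WH$ the same for every solution?*

They settled the case $r=1$. For matrices generated via a Soules basis they showed that $B_r$ has a nonnegative factorization of inner dimension $r$ for every $r$, and they asked which other matrices have this property. They also proved that $WH$ is symmetric if the Lagrange multipliers vanish and no two nonzero eigenvalues of $V$ sum to zero. Their negative example for Question 2 has order four, and two of its eigenvalues are tuned to be opposite. These results leave open whether loss of symmetry is exceptional or typical.

In later work, Zhu, Li, Liu, and Li [14] enforce $H=W^T$ through a penalty, and Kokol Bukovšek and Šmigoc [7] study exact factorizations $WAW^T$ with $W\ge0$ and $A=A^T\ge0$. Lu et al. [8] report numerical cases in which (1.1) attains the Eckart–Young bound. Global minimizers are difficult to study by computation, since (1.1) is NP-hard (Vavasis [12]), even for $r=2$ (Vandaele [11]).

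We consider the following model throughout:

*$V$ is symmetric, and its entries $V_{ij}$, $i\le j$, are independent with a common law. This law is bounded, nonnegative and independent of $n$, with mean $\mu$ and variance $\sigma^2>0$.*

Uniform entries in $[0,1]$ and random $0$–$1$ entries are examples. *With high probability* means with probability tending to one as $n\to\infty$. Let $f_r$ be the minimum in (1.1). Let $f_r^{\rm sym}$ be the minimum when $WH$ is required to be symmetric, and $f_r^{\rm cp}$ the minimum when $H=W^T$.

We shall prove that if $(n-r)/\log n\to\infty$, then with high probability

$$f_r\sim\sigma^2n(n-r),\qquad f_r^{\rm sym}\sim\sigma^2\min\{(n-r/2)^2,\ n^2-r^2\},\qquad f_r^{\rm cp}\sim\sigma^2n^2. \tag{1.2}$$

The middle formula changes branch at $r=4n/5$. Beyond that point it is attained asymptotically by merging coordinates, which is the form of factorization found in [4] for Soules bases.

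For $n^{8/9}\log n\le r\le n-C\log n$, with $C$ depending on the law, Questions 1 and 2 have negative answers and the optimal product is not unique, with high probability. Thus loss of symmetry is typical, and it occurs at all but a vanishing fraction of the ranks.

The last ranks can behave very differently. Fix $K$ and the law of $V_{ij}-\mu$, and take $\mu$ large enough. Then, with high probability, $B_r$ is an optimal product for all $r\ge n-K\log n$. For such a law the squared error is of order $n\log n$ at one constant multiple of $\log n$ below full rank, and is $O(n^{-1}\log^3n)$ at another.

Our lower bounds use Maurey's sampling method [9]. A combinatorial relative is the theorem of Chung and Peng [5] that partitioning the edges of the random graph $G(n,1/2)$ into complete bipartite graphs requires $n$ minus a polylogarithmic number of parts. The return of symmetry rests on a comparison of eigenvectors with Gaussian vectors. That comparison is similar in spirit to the entropy argument of Backhausz and Szegedy [1] for random regular graphs.

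Section 2 sets up the sampling, and Section 3 proves (1.2) with additive errors. Section 4 obtains relative errors and deduces the loss of symmetry (Theorems 4.2 and 4.3). Section 5 proves that symmetry returns (Theorem 5.1).

## 2 Initial Analysis Using Sampling

In all proofs we scale so that $\sigma=1$, and we take $n$ large. Write

$$V=\mu J+G,\qquad J=\mathbf 1\mathbf 1^T,\qquad 0\le V_{ij}\le L.$$

Constants may depend on the law of the entries. We denote by $\|\cdot\|_2$ the Euclidean and spectral norms. For a subspace $S$, the orthogonal projections onto $S$ and $S^\perp$ are $P_S$ and $P_S^\perp$.

Eigenvalue rigidity for Wigner matrices, see [2, (2.33)], implies that with high probability

$$\|G\|_2\le(2+o(1))\sqrt n,\qquad \sup_x|F_n(x)-F_{\rm sc}(x)|\le n^{-1/2}. \tag{2.1}$$

Here $F_n$ is the distribution function of the eigenvalues of $G/\sqrt n$, and $F_{\rm sc}$ is that of the semicircle law on $[-2,2]$.

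**LEMMA 2.1** *Let $\mathcal T$ be a fixed linear map on $\mathbb R^{n,n}$, of rank at most $k$, which does not increase the Frobenius norm. Then $\mathbb E\|\mathcal TG\|_F^2\le2k$ and, with probability at least $1-2e^{-x}$,*

$$\Big|\|\mathcal TG\|_F^2-\mathbb E\|\mathcal TG\|_F^2\Big|\le C(\sqrt{kx}+x).$$

*For fixed matrices with $\|A\|_2,\|B\|_2\le1$, we have $\mathbb E\|AGB\|_F^2=\|A\|_F^2\|B\|_F^2+O(\|B\|_F^2)$.*

**Proof:** As a function of the independent entries of $G$, $\|\mathcal TG\|_F^2$ is a positive semidefinite quadratic form of norm at most $2$ and rank at most $k$. This bounds its mean, and the deviation bound is the Hanson–Wright inequality [10]. With $\alpha=A^TA$ and $\beta=BB^T$, the last expectation equals $\operatorname{tr}\alpha\operatorname{tr}\beta+\operatorname{tr}(\alpha\beta)-\sum_i\alpha_{ii}\beta_{ii}$. □

Each of our three minima is taken over a closed cone. It is therefore attained, at a matrix $X$ with $\|X\|_F\le\|V\|_F\le Ln$. Call

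$$X=\sum_{k\le r}w_kh_k^T,\qquad w_k,h_k\ge0,\quad r\le n,$$

*admissible* if $\|X\|_F\le Ln$. Zero terms will be discarded. Nonnegativity gives

$$\sum_k\|w_k\|_1\|h_k\|_1=\sum_{i,j}X_{ij}\le Ln^2,\qquad \sum_k\|w_k\|_2^2\|h_k\|_2^2\le L^2n^2. \tag{2.2}$$

To *sample* a nonzero vector $x\ge0$ with $p$ draws, choose indices $i_1,\dots,i_p$ independently with probabilities $x_i/\|x\|_1$, and put $\hat x=p^{-1}\|x\|_1\sum_j e_{i_j}$. Then

$$\mathbb E\hat x=x,\qquad \mathbb E\|\hat x-x\|_2^2\le\|x\|_1^2/p. \tag{2.3}$$

**LEMMA 2.2** *There is a family $\mathcal F$ of pairs of subspaces containing $\mathbf 1$, closed under interchange, with $\log|\mathcal F|=O(n^{5/3}\log n)$ and the following property. For every admissible $X$ there are a random matrix $\hat X$ and a random pair $(S,T)\in\mathcal F$ such that*

$$\mathbb E\hat X=X,\quad \mathbb E\|\hat X-X\|_F^2\le L^2\sqrt r\,n^{4/3},\quad P_S^\perp\hat XP_T^\perp=0,\quad \dim S+\dim T\le r+2.$$

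**Proof:** Put $m=\lceil n^{5/3}\rceil$ and

$$q_k=\min\{\|w_k\|_2\|h_k\|_1,\ \|w_k\|_1\|h_k\|_2\},\qquad q=\sum_kq_k.$$

Bound each minimum by the geometric mean. By (2.2) and the Cauchy–Schwarz inequality,

$$q^2\le\Big(\sum_k\|w_k\|_2\|h_k\|_2\Big)\Big(\sum_k\|w_k\|_1\|h_k\|_1\Big)\le L^2\sqrt r\,n^3.$$

Independently for each $k$, sample with $\lceil mq_k/q\rceil$ draws the factor whose $1$-norm appears in $q_k$. The resulting sum $\hat X$ has mean $X$, and (2.3) gives $\mathbb E\|\hat X-X\|_F^2\le q^2/m$.

Let $S$ be spanned by $\mathbf 1$ and the sampled left factors, and $T$ by $\mathbf 1$ and the sampled right factors. There are at most $2m$ draws, each described by a side, a term and a coordinate. Hence at most $(2n^2+1)^{2m}$ pairs can arise. □

## 3 When $n-r$ Is Large

Put $\Delta_r=(\sqrt r\,n^{4/3}+n^{5/3})\log n$.

**THEOREM 3.1** *With high probability, uniformly for $1\le r\le n$,*

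$$\begin{aligned}
f_r&=\sigma^2n(n-r)+O(\Delta_r),\\
f_r^{\rm sym}&=\sigma^2\min\{(n-r/2)^2,\ n^2-r^2\}+O(n^{23/12}\log n),\\
f_r^{\rm cp}&=\sigma^2n^2+O(n^{15/8}\log n).
\end{aligned}$$

*For $r\le n/2$, the error in the second formula is $O(\Delta_r)$.*

**Proof:** *Upper bounds.* Let $d=n-r$. We use three approximations, and estimate their errors by Lemma 2.1 with $x=2\log n$.

First keep $r-1$ columns of $V$ and replace all other entries by $\mu$. This gives

$$f_r\le n(d+1)+O\big(\sqrt{n(d+1)\log n}\big). \tag{3.1}$$

Next keep the first $\lfloor(r-1)/2\rfloor$ rows and the same columns, and replace all other entries by $\mu$. This gives

$$f_r^{\rm sym}\le(n-r/2)^2+O(n\log n). \tag{3.2}$$

Finally, let $P$ fix the first $r-1$ coordinates and average the others. It is an orthogonal projection of the form $WW^T$ with $0\le W\in\mathbb R^{n,r}$, so $PVP$ is feasible. We have $\|V-PVP\|_F^2=\|G\|_F^2-\|PGP\|_F^2$, and $PGP$ retains the leading block of $G$ of order $r-1$. Hence

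$$f_r^{\rm sym}\le n^2-(r-1)^2+O\big(\sqrt{n(d+1)\log n}\big). \tag{3.3}$$

The approximation $\mu J$ gives $f_r^{\rm cp}\le\|G\|_F^2=n^2+O(n\log n)$.

*The lower bound for $f_r$.* For $(S,T)\in\mathcal F$, write $s=\dim S$, $t=\dim T$ and $U=S^\perp\cap T$. Then $\dim U\ge t-s$. The orthogonal projections $Y\mapsto Y-P_S^\perp YP_T^\perp$ and $Y\mapsto P_T^\perp YP_U$ have rank at most $(s+t)n$. Lemma 2.1 and a union bound show that, with high probability, whenever $s+t\le r+2$,

$$\|P_S^\perp GP_T^\perp\|_F^2\ge(n-s)(n-t)-C\Delta_r,\qquad \|P_T^\perp GP_U\|_F^2\ge(t-s)(n-t)-C\Delta_r. \tag{3.4}$$

Let $X$ be admissible and $\lambda\ge1$. Since $\hat X$ has mean $X$, some outcome in Lemma 2.2 satisfies

$$\|V-\hat X\|_F^2+\lambda\|\hat X-X\|_F^2\le\|V-X\|_F^2+C\lambda\Delta_r. \tag{3.5}$$

Now $P_S^\perp(V-\hat X)P_T^\perp=P_S^\perp GP_T^\perp$, and $(n-s)(n-t)\ge n(n-r-2)$. Taking $\lambda=1$ proves the first formula.

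*The lower bound for $f_r^{\rm sym}$.* Suppose that $X=X^T$. Replacing $(\hat X,S,T)$ by $(\hat X^T,T,S)$ if necessary, assume that $s\le t$. Put $Y=P_T^\perp\hat XP_U$ and $X_0=P_T^\perp XP_U$. Since $U\subseteq S^\perp$, we have $P_U\hat XP_T^\perp=0$. Since $U\subseteq T$, the blocks in each of the next two estimates are orthogonal:

$$\|\hat X-X\|_F^2\ge\|Y-X_0\|_F^2+\|X_0^T\|_F^2\ge\tfrac12\|Y\|_F^2,$$

$$\|V-\hat X\|_F^2\ge\|P_S^\perp GP_T^\perp\|_F^2+\|P_T^\perp GP_U-Y\|_F^2.$$

Insert these in (3.5), minimize over $Y$, and use (3.4). We obtain

$$\|V-X\|_F^2\ge(n-s)(n-t)+\frac{\lambda}{\lambda+2}(t-s)(n-t)-C\lambda\Delta_r. \tag{3.6}$$

For $\lambda=n^{1/12}$ the right side is at least $(n-s)^2-(t-s)^2-O(n^{23/12}\log n)$. With $r'=r+2$ we have $0\le t-s\le r'-2s$. The function $(n-s)^2-(r'-2s)^2$ is concave on $0\le s\le r'/2$, and its values at the endpoints are $n^2-r'^2$ and $(n-r'/2)^2$. This proves the second formula.

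If $r\le n/2$, take $\lambda=1$ instead. Then $(n-t)/3\ge(t-s)/4$, and

$$(n-s)(n-t)=\Big(n-\frac{s+t}2\Big)^2-\frac{(t-s)^2}4.$$

Thus (3.6) gives $\|V-X\|_F^2\ge(n-r/2)^2-O(\Delta_r)$.

*The lower bound for $f_r^{\rm cp}$.* Let $p=\lceil n^{3/4}\rceil$. Hoeffding's inequality and a net argument show that, with high probability, every principal submatrix of $G$ of order $p$ has norm $O(\sqrt{p\log n})$. Removing the $p$ largest entries of a vector $w\ge0$ leaves a vector of norm at most $\|w\|_1/\sqrt p$. Therefore

$$|w^TGw|\le C\sqrt{p\log n}\,\|w\|_2^2+C\sqrt{n/p}\,\|w\|_2\|w\|_1.$$

For an admissible $X=\sum w_kw_k^T$ we have $\sum\|w_k\|_2^2=\operatorname{tr}X\le Ln^{3/2}$ and $\sum\|w_k\|_1^2\le Ln^2$. It follows that $\langle G,X\rangle=O(n^{15/8}\log n)$. Also $\langle G,J\rangle=O(n\log n)$ with high probability. The inequality $\|V-X\|_F^2\ge\|G\|_F^2-2\langle G,X-\mu J\rangle$ completes the proof. □

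The approximations behind (3.2) and (3.3) both have the form $WAW^T$, with $W\ge0$ and $A=A^T\ge0$ of order at most $r$. Our formulas for $f_r^{\rm sym}$ therefore also give the optimal error for the trifactorizations of [7].

For positive semidefinite matrices, [4, Corollary 4.2] yields symmetry when the multipliers vanish. Making our matrix positive definite does not restore symmetry.

**COROLLARY 3.2** *Fix $\tau>2$ and $0<\alpha<1/2$. With high probability, $V+\tau\sigma\sqrt n\,I$ is positive definite and has no solution with a symmetric product for any $\alpha n\le r\le(1-\alpha)n$.*

**Proof:** Definiteness follows from (2.1). Repeat the preceding proof with $G+\tau\sqrt nI$ in place of $G$, and with $L+\tau$ in the definition of admissibility. The second block in (3.4) is unchanged. The squared norm of the first changes by

$$\tau^2n\|P_S^\perp P_T^\perp\|_F^2+2\tau\sqrt n\,\langle G,P_S^\perp P_T^\perp\rangle\ge\tau^2n(n-r)-o(n^2).$$

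Here we used $\dim(S^\perp\cap T^\perp)\ge n-r-2$, and Hoeffding's inequality uniformly over $\mathcal F$. The bound (3.1) increases by $\tau^2n(n-r)+o(n^2)$. A gap of at least $\min\{r^2/4,\ r(n-r)\}-o(n^2)$ remains. □

## 4 When $n-r$ Is Small

When $r$ is close to $n$, the error terms in Theorem 3.1 exceed the main terms. We shall instead show that the kernel of a good approximation lies near one of a small number of subspaces.

Call a vector $x$ *$\kappa$-flat* if $\|x\|_1\ge\kappa\sqrt n\,\|x\|_2$.

**LEMMA 4.1** *For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds with high probability. If $X$ is admissible and $\|V-X\|_F^2\le3n^{1.95}$, then either all but $\varepsilon n$ of the $w_k$ are $\kappa$-flat, or all but $\varepsilon n$ of the $h_k$ are.*

**Proof:** Sample as in Lemma 2.2. Whenever the remaining factor $x$ of a term is not $\kappa$-flat, sample it too, independently, with $\lceil\kappa n\rceil$ draws. By (2.3), its variance is at most $\kappa\|x\|_2^2$. The resulting matrix $\tilde X$ has mean $X$, and by (2.2),

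$$\mathbb E\|\tilde X-X\|_F^2\le\kappa L^2n^2+(1+\kappa)L^2n^{11/6}.$$

Choose an outcome with $\|V-\tilde X\|_F^2\le(\kappa L^2+o(1))n^2$.

Define $S$ and $T$ as before, but using only the terms sampled on one side. Let $s$ and $t$ be their dimensions. Both $\tilde X$ and $J$ lie in the linear space $\mathcal L$ spanned by $\{Y:P_S^\perp YP_T^\perp=0\}$ and the at most $n$ terms sampled on both sides. Thus $\operatorname{dist}(G,\mathcal L)\le\|V-\tilde X\|_F$.

Each additional sample has at most $\binom{n+\lceil\kappa n\rceil}{n}$ possible directions. So for $\kappa\le1/2$ there are at most $\exp(C\kappa\log(1/\kappa)n^2)$ possible triples $(S,T,\mathcal L)$. For a fixed triple, Lemma 2.1 gives $\mathbb E\operatorname{dist}(G,\mathcal L)^2\ge(n-s)(n-t)-O(n)$. Applying that lemma to all triples, we find that

$$(n-s)(n-t)\le C\sqrt{\kappa\log(1/\kappa)}\;n^2.$$

Since $s+t\le n+2$, one factor on the left is at least $n/2-1$. For small $\kappa$, the other is at most $\varepsilon n-1$. At least $t-1$ of the $w_k$, and at least $s-1$ of the $h_k$, are $\kappa$-flat. The claim follows. □

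**THEOREM 4.2** *For every $\varepsilon>0$ there is $C$, depending on $\varepsilon$ and the law of the entries, such that with high probability the ratios*

$$\frac{f_r^{\rm sym}}{\sigma^2\min\{(n-r/2)^2,\ n^2-r^2\}}\qquad\text{and}\qquad\frac{f_r}{\sigma^2n(n-r)}$$

*lie in $[1-\varepsilon,1+\varepsilon]$ for all $1\le r\le n-C\log n$.*

**Proof:** Put $d=n-r$. Theorem 3.1 covers $d\ge n^{0.95}$. For smaller $d$, the upper bounds are (3.1) and (3.3). So let $C\log n\le d\le n^{0.95}$, and let $X=WH$ be admissible, with residual $R=V-X$ satisfying $\|R\|_F^2\le3nd$. It suffices to prove, for small $\varepsilon$, that

$$\|R\|_F^2\ge(1-O(\varepsilon^{1/3}))\,nd,\qquad\text{and}\qquad\|R\|_F^2\ge(2-O(\varepsilon^{1/3}))\,nd\ \text{ if }X=X^T, \tag{4.1}$$

with implied constants independent of $\varepsilon$.

*Step 1: Rounding $H$.* By Lemma 4.1, after transposing the factorization if necessary, we can write $X=W_1H_1+W_2H_2$, where the columns of $W_1$ are $\kappa$-flat and $H_2$ has at most $\varepsilon n$ rows. Scale the terms so that $\|w_k\|_1=n$. The columns of $W_1$ then have norm at most $\sqrt n/\kappa$.

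Choose $N\in\mathbb R^{n,d}$ with orthonormal columns and $HN=0$. Its squared row norms $\nu_j$ satisfy $\nu_j\le1$ and $\sum\nu_j=d$. The $j$th column sum of $H$ is $c_j=\|Xe_j\|_1/n\le L+\|Re_j\|_2/\sqrt n$. By (2.2) and the Cauchy–Schwarz inequality,

$$\sum_jc_j\le Ln,\qquad\sum_j\nu_jc_j\le(L+2)d.$$

Let $p$ be a large integer, to be chosen independently of $n$. Round each entry of $H_1$ to an adjacent multiple of $1/p$, independently and without bias. An entry $h$ acquires variance at most $h/p$. By Markov's inequality, some outcome $\tilde H$ satisfies

$$\sum_{k,j}\tilde H_{kj}\le4Ln,\qquad\|\tilde HN\|_F^2\le\frac{4(L+2)d}p,\qquad\|W_1(\tilde H-H_1)\|_F^2\le\frac{4Ln^2}{\kappa^2p}. \tag{4.2}$$

*Step 2: Locating the kernel.* By (2.1) and interlacing, there is $\gamma=\gamma(\varepsilon)>0$ such that $\|VP\|_F\ge\gamma n$ for every orthogonal projection $P$ of rank at least $\varepsilon n$. Put $\theta=\gamma\kappa/3$. Let $E_0$ be the span of the eigenvectors of $\tilde H^T\tilde H$ with eigenvalue at most $\theta^2$.

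If $P$ projects onto $E_0\cap\ker H_2$, then for large $p$,

$$\|VP\|_F\le\|R\|_F+\|W_1(\tilde H-H_1)\|_F+\theta\|W_1\|_F<\gamma n.$$

Hence $\dim E_0<2\varepsilon n$, and $E=E_0+\mathbb R\mathbf 1$ has dimension at most $3\varepsilon n$. Increasing $p$, we also have

$$\|P_E^\perp N\|_F\le\|\tilde HN\|_F/\theta\le\varepsilon\sqrt d.$$

By the first bound in (4.2), $E$ belongs to a fixed family of at most $(n^2+1)^{4Lpn}$ subspaces.

For each $E$ and $d$, fix an $\varepsilon$-net, in the spectral norm, of the matrices $Y\in\mathbb R^{n,d}$ with range in $E$ and $\|Y\|_2\le1$. It needs at most $(3/\varepsilon)^{3\varepsilon nd}$ elements. One of them satisfies

$$\|Y-N\|_F\le2\varepsilon\sqrt d. \tag{4.3}$$

If $C$ is large, the condition $d\ge C\log n$ makes the total number of pairs $(E,Y)$ at most $\exp(4\varepsilon\log(3/\varepsilon)nd)$.

*Step 3: Testing the residual.* Put $Z=P_E^\perp GY$. Apply Lemma 2.1 to all pairs and all $d$, with $k=nd$ and $x=5\varepsilon\log(3/\varepsilon)nd$. For our pair this gives $\|Z\|_F^2=(1+O(\varepsilon^{1/3}))nd$. Since $XN=0$ and $\mathbf 1^TZ=0$, (2.1) and (4.3) give

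$$\langle R,ZN^T\rangle=\langle GN,Z\rangle=\|Z\|_F^2+\langle G(N-Y),Z\rangle=(1+O(\varepsilon^{1/3}))nd.$$

The Cauchy–Schwarz inequality proves the first part of (4.1).

If $X$ is symmetric, test $R$ against $ZN^T+NZ^T$ instead. This doubles the inner product. Since $Y^TZ=0$ and $\|Z\|_2\le3\sqrt n$,

$$\|ZN^T+NZ^T\|_F^2\le2\|Z\|_F^2+2\|(N-Y)^TZ\|_F^2=(2+O(\varepsilon^{1/3}))nd.$$

The second part of (4.1) follows. □

These estimates answer the three questions over most of the range of $r$.

**THEOREM 4.3** *There is $C$, depending only on the law of the entries, such that with high probability the following holds for every $r$ with*

$$n^{8/9}\log n\le r\le n-C\log n.$$

*No solution of* (1.1) *has a symmetric product. In particular, no solution has $H=W^T$, and the optimal product is not unique.*

**Proof:** For $r\le n/2$ in this range, Theorem 3.1 gives $f_r^{\rm sym}-f_r=r^2/4+O(\Delta_r)>0$. For $r\ge n/2$, the quotient of the two main terms in Theorem 4.2 is at least $9/8$, so that theorem with $\varepsilon=1/20$ gives $f_r^{\rm sym}>f_r$. Finally, the transpose of an optimal product is again an optimal product. □

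**REMARK 4.4** If the law has a density, then almost surely no two eigenvalues of $V$ sum to zero. Combining Theorem 4.3 with [4, Theorem 4.1], we see that with high probability every solution in this range has a nonzero Lagrange multiplier.

## 5 When Symmetry Returns

In this section we fix the law of the entries of $G$, with $|G_{ij}|\le b$, and treat the mean $\mu\ge b$ as a parameter.

**THEOREM 5.1** *For every $K\ge1$ there is $\mu_0$, depending on $K$ and the law of the entries of $G$, with the following property. If $\mu\ge\mu_0$ is fixed, then with high probability $B_r$ has a nonnegative factorization of inner dimension $r$ for all $n-K\log n\le r\le n$. For these $r$, Problem* (1.1) *has a solution with a symmetric product, and*

$$f_r=f_r^{\rm sym}=O(n^{-1}\log^3n).$$

The case $r=n$ is trivial, so let $1\le d=n-r\le K\log n$. Take $N$ as in Lemma 1.1, and let $Z=\sqrt n\,N$ have rows $z_1,\dots,z_n\in\mathbb R^d$.

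We shall construct a nonnegative square matrix $H_0$ whose kernel is the range of $N$, and write $B_r=W_1H_0$ with $W_1$ nearly constant. The columns of $W_1$ will fall into $d$ linearly dependent groups. The first lemma removes one column from each group.

**LEMMA 5.2** *Suppose that $x_1,\dots,x_k$ are linearly dependent and have all their entries in $[0.9a,1.1a]$, where $a>0$. Then they lie in a cone generated by $k-1$ nonnegative vectors.*

**Proof:** Scale each vector so that its entries have average $1$. All entries then lie in $[9/11,11/9]$, and the coefficients of any dependence sum to zero. Thus there are disjoint index sets $\mathcal I,\mathcal J$ and convex combinations

$$z=\sum_{i\in\mathcal I}p_ix_i=\sum_{j\in\mathcal J}q_jx_j.$$

Say $1\in\mathcal I$. Discard $x_1$, keep the vectors indexed outside $\mathcal I\cup\mathcal J$, and replace the others by

$$w_i=2x_i-x_1\quad(i\in\mathcal I\setminus\{1\}),\qquad w_j=2x_j+x_1-2z\quad(j\in\mathcal J).$$

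These vectors are nonnegative, because $3\cdot\frac9{11}>2\cdot\frac{11}9$. Their cone contains $x_1=\sum q_jw_j$, and hence each $x_i=(w_i+x_1)/2$. It contains $2z-x_1=p_1x_1+\sum_{i\in\mathcal I\setminus\{1\}}p_iw_i$, and hence each $x_j=(w_j+2z-x_1)/2$. □

**LEMMA 5.3** *There is $C_0$, independent of $\mu$, such that with high probability, for all $d\le K\log n$,*

$$\|VN\|_2\le\frac{C_0\log n}{\sqrt n},\qquad\max_l\|z_l\|_2^2\le C_0\log n,\qquad\mu\|N^T\mathbf 1\|_2\le4.$$

**Proof:** Let $\eta=C_1\log n/n$, where $C_1\ge3K$ is a large constant. The local semicircle law of Vu and Wang [13] holds for bounded entries on bulk intervals of this length. It implies that, with high probability, $G/\sqrt n$ has at least $n\eta/2$ eigenvalues in $[-\eta,\eta]$. By interlacing, $V/\sqrt n$ and its principal submatrices of order $n-1$ each have at least $n\eta/3$ eigenvalues there. This proves the first bound.

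Let $V_l$ be $V/\sqrt n$ with row and column $l$ deleted, and let $v$ be the deleted column without its diagonal entry. Let $\Pi_l$ project onto the vectors orthogonal to $\mathbf 1$ in the spectral subspace of $V_l$ for $[-\eta,\eta]$. This projection is independent of $v$ and annihilates its mean. On the preceding event its rank is at least $n\eta/4$. For large $C_1$, the Hanson–Wright inequality gives $\|\Pi_lv\|_2^2\ge\eta/8$ for all $l$, with high probability. The Schur complement formula now yields

$$\frac{\|z_l\|_2^2}{2n\eta}\le\operatorname{Im}\big[(V/\sqrt n-\mathrm i\eta)^{-1}\big]_{ll}\le\frac1{\operatorname{Im}\,v^T(V_l-\mathrm i\eta)^{-1}v}\le\frac{2\eta}{\|\Pi_lv\|_2^2}\le16.$$

The third bound follows from $\mu\mathbf 1\mathbf 1^TN=VN-GN$ and (2.1). □

The next lemma says that, as far as very unlikely events are concerned, $Z$ behaves like a Gaussian matrix independent of any one column of $G$.

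**LEMMA 5.4** *Let $g$ be distributed as a column of $G$, and let $\Gamma\in\mathbb R^{n,d}$ be an independent standard Gaussian matrix. For each $d\le K\log n$, let $\mathcal E_d$ be a Borel set with*

$$\mathbb P\big((g,\Gamma)\in\mathcal E_d\big)\le\exp(-n^{0.92}).$$

*With high probability, for every such $d$ there is $Y\in\mathbb R^{n,d}$ whose rows are within $n^{-1/9}$ of the corresponding rows of $Z$, and for which $(Ge_i,Y)\notin\mathcal E_d$ for all $i$.*

**Proof:** Put $A=G/\sqrt n$, $s=n^{-1/4}$ and $\eta=n^{-1/8}$. Let $\mathcal Y$ consist of the matrices $Y\in\mathbb R^{n,d}$, with rows $y_l$, such that

$$\max_l\|y_l\|_2\le\log n,\qquad\|Y^TY/n-I\|_2\le n^{-1/9}.$$

*Step 1: A Fourier estimate.* We claim that for fixed $Y\in\mathcal Y$, $\Omega\in\mathbb R^{n,d}$ and $i$,

$$\mathbb E\Big[\exp\big(-\|AY-\Omega\|_F^2/2s^2\big)\,\Big|\,Ge_i\Big]\le s^{nd}\exp(n^{0.9}). \tag{5.1}$$

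For each $\lambda>0$, Carneiro, Littmann, and Vaaler [3, Theorems 3 and 4] construct a majorant of $e^{-\pi\lambda x^2}$ of exponential type $2\pi$ and integral $\lambda^{-1/2}\sum_{k\in\mathbb Z}e^{-\pi k^2/\lambda}$. Take $\lambda=1/\log n$ and rescale. We obtain a function $F(x)\ge e^{-x^2/2s^2}$ with $\int F\le\sqrt{2\pi}\,s(1+1/n)$, whose Fourier transform is supported in $[-T,T]$, where $T=\sqrt{2\pi\log n}/s$.

Delete row $i$ of $Y$ to obtain $Y'$, and row and column $i$ of $A$ to obtain $A'$. In (5.1), drop the terms from row $i$, majorize the other Gaussian factors by $F$, and apply Fourier inversion. Since $|\hat F|\le\int F$, the left side is at most

$$\Big(\frac{s(1+1/n)}{\sqrt{2\pi}}\Big)^{(n-1)d}\int_{[-T,T]^{(n-1)d}}\big|\mathbb Ee^{\mathrm i\langle U,A'Y'\rangle}\big|\,dU. \tag{5.2}$$

Let $u_j$ be the rows of $U$. For $j<l$, the coefficient of $G_{jl}$ in $\langle U,A'Y'\rangle$ is $t_{jl}=(u_j^Ty_l+u_l^Ty_j)/\sqrt n$, and $|t_{jl}|\le n^{-1/5}$. An entry of $G$ has characteristic function of modulus at most $\exp(-(1-Ct^2)t^2/2)$.

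Let $U_\perp$ be the projection of $U$, column by column, onto the orthogonal complement of the range of $Y'$. Then

$$\sum_{j<l}t_{jl}^2=\frac{\|UY'^T+Y'U^T\|_F^2}{2n}-\frac2n\sum_j(u_j^Ty_j)^2\ge(1-2n^{-1/9})\|U_\perp\|_F^2-n^{0.6}.$$

Integrate over $U_\perp$, and bound each of the remaining $d^2$ coordinates in modulus by $T\sqrt{nd}$. The integral in (5.2) is at most

$$e^{n^{0.6}}\,(2T\sqrt{nd})^{d^2}\Big(\frac{2\pi}{1-3n^{-1/9}}\Big)^{(n-1)d/2}.$$

This proves (5.1).

*Step 2: Smoothing the eigenvectors.* Fix $G$ satisfying (2.1) and Lemma 5.3. We have $AZ=VN-\mu\mathbf 1\mathbf 1^TN$. Hence $\|AZ-\mathbf 1c^T\|_F\le s$ for some $c$ in the grid $\mathcal C=n^{-1}\mathbb Z^d\cap[-5,5]^d$.

Let $Y-Z$ have independent centered Gaussian columns with covariance $s^2(A^2+\eta^2I)^{-1}$. With probability at least $1/2$,

$$\max_l\|y_l-z_l\|_2\le n^{-1/8}\log^2n,\qquad\|A(Y-Z)\|_F\le2s\sqrt{nd}. \tag{5.3}$$

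Every such $Y$ belongs to $\mathcal Y$.

The function $\frac12\log(x^2+\eta^2)$ has variation $O(\log n)$ on $[-3,3]$. Its semicircle integral is $-\frac12+O(\eta)$, since $\int\log|x|\,dF_{\rm sc}=-\frac12$. Thus (2.1) gives $\det(A^2+\eta^2I)^{1/2}\le e^{-n/2+C\eta n}$. On the set (5.3) we also have

$$\|AY-\mathbf 1c^T\|_F^2\le\|A(Y-Z)\|_F^2+5s^2\sqrt{nd}.$$

The density of $Y$ on that set is therefore at most $\exp(n^{0.9})\,\pi_c(Y)$, where

$$\pi_c(Y)=(2\pi es^2)^{-nd/2}\exp\big(-\|AY-\mathbf 1c^T\|_F^2/2s^2\big).$$

If the conclusion of the lemma fails for $d$, it follows that

$$M_d:=\sum_{c\in\mathcal C}\sum_{i=1}^n\int_{\{Y\in\mathcal Y:\ (Ge_i,Y)\in\mathcal E_d\}}\pi_c(Y)\,dY\ \ge\ \tfrac12\exp(-n^{0.9}).$$

*Step 3: Averaging over $G$.* On $\mathcal Y$, the constant $(2\pi e)^{-nd/2}$ is at most $\exp(n^{0.9})$ times the standard Gaussian density. By (5.1),

$$\mathbb EM_d\le n|\mathcal C|\exp(2n^{0.9}-n^{0.92}).$$

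Since $|\mathcal C|\le(11n)^d$, Markov's inequality and a union bound over $d$ finish the proof. □

**Proof of Theorem 5.1:** *Step 1: A positive kernel.* Let $h_\alpha$ be the orthonormal Hermite polynomials for the standard Gaussian measure on $\mathbb R^d$. For $0<\rho\le1/4$, define $\phi(x)=(\rho^{|\alpha|/2}h_\alpha(x))_\alpha\in\ell^2$. Mehler's formula states that

$$\langle\phi(x),\phi(y)\rangle=(1-\rho^2)^{-d/2}\exp\frac{2\rho\,x^Ty-\rho^2(\|x\|_2^2+\|y\|_2^2)}{2(1-\rho^2)}>0. \tag{5.4}$$

The Gaussian mean of $\phi\phi^T$ is $D=\operatorname{diag}(\rho^{|\alpha|})$.

Choose $C_2\ge2C_0$ so that the ball $\mathcal B=\{\|x\|_2^2\le C_2\log n\}$ has Gaussian measure at least $1-n^{-2}$ for all $d\le K\log n$. Put $\delta=10^{-3}$. By (5.4) and its derivatives, we can fix $\rho$ so small that $\phi$ is bounded by $n^\delta$ and is $n^\delta$-Lipschitz on $\mathcal B$, and the Gaussian mean of $\|\phi\|_2^4$ is at most $n^{4\delta}$. This $\rho$ is independent of $n$ and $\mu$. Set $\mu_0=30b/\rho$.

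Partition $\{1,\dots,n\}$ into fixed sets $I_1,\dots,I_d$, each of size at least $n/2d$. Put $\zeta=2n^{-0.03}$. We claim that with high probability, for all $d$, $a$ and $i$,

$$\Big\|\frac1{|I_a|}\sum_{l\in I_a}\phi(z_l)\phi(z_l)^T-D\Big\|_F\le\zeta,\qquad\Big\|\frac1{|I_a|}\sum_{l\in I_a}G_{il}\,\phi(z_l)\Big\|_2\le\zeta. \tag{5.5}$$

To see this, replace $(Ge_i,Z)$ by $(g,\Gamma)$, and set $\phi$ equal to zero outside $\mathcal B$. This truncation changes the first mean by at most $n^{2\delta-1}$, and the second mean is zero. The summands are independent elements of a Hilbert space, of norm $O(n^{2\delta})$. The centered averages therefore have expected norm $O(n^{2\delta}/\sqrt{|I_a|})$. By the bounded differences inequality, both bounds hold for all $a$, with $\zeta/2$ in place of $\zeta$, outside an event of probability at most $\exp(-n^{0.92})$.

Apply Lemma 5.4 to this event. The rows of the resulting $Y$ lie in $\mathcal B$, as do those of $Z$. Passing from $Y$ to $Z$ changes the averages by $O(n^{2\delta-1/9})$, which proves (5.5).

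*Step 2: The right factor.* Let $\Phi$ have rows $\phi(z_l)/\sqrt n$. Sorting its columns by degree, write

$$\Phi=[\,\mathbf 1/\sqrt n,\ \ \sqrt\rho\,N,\ \ \Phi_2\,].$$

By (5.5), $\|\Phi^T\Phi-D\|_2\le\zeta$, and the rows of $G\Phi$ have norm at most $\zeta\sqrt n$. Let $\Sigma=\operatorname{diag}((-1)^{|\alpha|})_{|\alpha|\ge2}$. The matrix

$$P=J/n-\rho NN^T+\Phi_2\Sigma\Phi_2^T$$

has entries $\langle\phi(-z_j),\phi(z_l)\rangle/n$, which are positive by (5.4).

Let $u$ be the unit vector along $(I-NN^T)\mathbf 1$. By Lemma 5.3, its entries are $(1+O(\zeta))/\sqrt n$. Put

$$Q=[u,N],\qquad\Pi=I-QQ^T,\qquad\Psi=\Pi\Phi_2.$$

The rows of $Q$ have norm $O(\sqrt{\log n/n})$, and $\|Q^T\Phi_2\|_2=O(\zeta)$. Consequently:

- the rows of $\Psi-\Phi_2$ have norm $O(\zeta\sqrt{\log n/n})$;
- the rows of $\Psi$ and $\Phi_2$ have norm $O(n^{\delta-1/2})$;
- the rows of $GQ$ and $G\Psi$ have norm $O(\zeta\sqrt n)$.

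Define

$$H_0=\rho(I-NN^T)+2uu^T+\Psi\Sigma\Psi^T.$$

Every entry of $H_0-\rho I-P$ equals $(1+o(1))/n$, so $H_0\ge0$. Also, $H_0$ is symmetric and $H_0N=0$.

Since $\|\Psi\|_2^2\le\rho^2+\zeta\le\rho/2$, the operator $\Theta=-\rho^{-1}(\rho I+\Sigma\Psi^T\Psi)^{-1}\Sigma$ has norm $O(1)$. Direct multiplication shows that

$$H_0^\dagger=\frac{uu^T}{2+\rho}+\frac\Pi\rho+\Psi\Theta\Psi^T\qquad\text{satisfies}\qquad H_0^\dagger H_0=I-NN^T.$$

*Step 3: The left factor.* Put $W_0=VH_0^\dagger$, so that $W_0H_0=B_r$. Since $J\Pi=0$, the row estimates above give, entry by entry,

$$W_0=\frac\mu{2+\rho}J+\frac1\rho G+O(n^{-0.02}). \tag{5.6}$$

Let $N'\in\mathbb R^{n,d}$ have $(l,a)$ entry $Z_{la}/|I_a|$ for $l\in I_a$, and $0$ otherwise. Its columns have $1$-norm $O(\sqrt{\log n})$. By (5.5), all entries of $Z^TN'-I$, $JN'$ and $GN'$ are $O(\zeta)$. Hence $Z^TN'$ is invertible, with inverse of norm at most $2$, and the entries of $W_0N'$ are $O(n^{-0.02}\sqrt{\log n})$. Thus

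$$W_1=W_0-W_0N'(Z^TN')^{-1}Z^T$$

differs from $W_0$ by $o(1)$ in every entry. It satisfies $W_1H_0=B_r$ and $W_1N'=0$.

Each column of $N'$ is nonzero, so the columns of $W_1$ indexed by each $I_a$ are linearly dependent. By (5.6) and $\mu\ge30b/\rho$, every entry of $W_1$ is within ten percent of $\mu/(2+\rho)$. Applying Lemma 5.2 to each of the $d$ groups gives $W_1=WH_1$, with $W,H_1\ge0$ of inner dimension $n-d=r$. Therefore

$$B_r=W\,(H_1H_0)$$

is the required factorization. It solves (1.1) by Lemma 1.1, and its squared error is $\|VN\|_F^2=O(n^{-1}\log^3n)$ by Lemma 5.3. □

**REMARK 5.5** Theorem 4.3 also needs a polynomial lower bound on $r$. Fix any law in our model and any $\varepsilon>0$. With high probability, $B_r$ is an optimal product for all $r\le n^{1/2-\varepsilon}$.

Indeed, write $B_r=\lambda_1pp^T+U\Lambda U^T$, where $p$ is the unit Perron vector and $\|\Lambda\|_2\le3\sqrt n$. By (2.1), $\lambda_1\sim\mu n$ and $\|p-\mathbf 1/\sqrt n\|_2=O(n^{-1/2})$. All row sums of $V$ are $(1+o(1))\mu n$, so $\lambda_1p=Vp$ gives $p_i\sim n^{-1/2}$ uniformly. This covers $r=1$.

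For $r\ge2$, the entries of $U$ have modulus at most $n^{-1/2+o(1)}$, by the delocalization theorem of [6]. Take $Q\in\mathbb R^{r-1,r}$ with orthonormal rows and $Q\mathbf 1=0$, and multiply it on the left by a random orthogonal matrix. For some outcome, the entries of $UQ$ and $U\Lambda Q/\sqrt n$ have modulus at most $n^{-1/2+o(1)}$. With $\beta=n^{\varepsilon/2}$, the matrices

$$W=\beta p\mathbf 1^T+UQ,\qquad H^T=\frac{\lambda_1}{\beta r}\,p\mathbf 1^T+U\Lambda Q$$

are nonnegative, and $WH=B_r$.

Two ranges are not settled here. We do not know whether symmetry returns below $r=n$ for laws with small mean, such as the uniform law on $[0,1]$. Nor do we know where, between $n^{1/2-o(1)}$ and $n^{8/9}\log n$, it is first lost. Is it already lost for $r=n^{1/2+\varepsilon}$?
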